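# On the False Discoveries of the AIC for the Non-Concave Penalized Likelihood Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Umezu and Ninomiya (2016) give two AICs for an $\ell_1$-type penalty. One corrects the bias by the size of the active set, and the other adds a plug-in term $\hat K$. Both are minimized over the same family of estimators, so we ask which models they select when most variables are irrelevant. We answer this for a general penalty in sparse Gaussian regression, under a restricted isometry condition that allows $p\gg n$. The selection has a phase transition, determined by the weight of $\hat K$ and the curvature of the penalty at the origin. We obtain the exact worst-case false discovery proportion, and the limit law of the number of false positives when the true model is fixed. Without $\hat K$, the worst-case proportion is $1$ for every concave penalty. With $2\hat K$ added, it is $a/(2a-2)$ for the SCAD and the MCP with parameter $a>2$. Its infimum over concave penalties that are flat beyond the same point is $a^2/(2a^2-1)$.

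## 1. Introduction

The Lasso (Tibshirani 1996), the SCAD (Fan and Li 2001) and the MCP (Zhang 2010) each produce a path of sparse estimators, indexed by a tuning parameter. An information criterion picks one point of the path. The model finally reported therefore depends on both the penalty and the criterion.

Following Ninomiya and Kawano (2016) and Umezu et al. (2015), Umezu and Ninomiya (2016) derived an AIC for the tuning parameter $\lambda_n=n^{(\gamma_0-2)/2}\lambda$ and a fixed number $p$ of variables. For $\gamma_0\in(1,2)$, their bias correction is the size of the active set, which they prove to be consistent. For $\gamma_0=1$, it also contains a term $\hat K$, computed by simulation from the inactive variables. On a given data set, however, every $\gamma_0$ gives the same path. The two formulas are thus competing rules for one choice, and consistency of the bias correction does not tell us what either rule selects.

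AIC-type criteria are known to overfit with positive probability for fixed $p$ (Wang et al. 2007; Zhang et al. 2010) and to be efficient for prediction (Flynn et al. 2013). Heavier, diverging complexity penalties give selection consistency in high dimensions (Fan and Tang 2013). The amount of overfitting has been studied for nested least squares models by Woodroofe (1982) and by Lacroix and Martin (2023). Su et al. (2017) and Breheny (2019) study false discoveries along a penalized path. To our knowledge, none of these works determines the false discoveries of an AIC-tuned non-concave estimator, or the effect of $\hat K$ on them.

We determine both for the criterion with the added term $2c\hat K$, where $c\ge0$. The answer is expressed through a function $w$ computed from the penalty. Let $w_0$ be its value at the threshold, let $W$ be its supremum, and put
$$
\theta=1+c-w_0,\qquad \alpha=\frac{W}{W+\max(\theta,0)}. \tag{1}
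$$
The main results are as follows.

- With a diverging number of signals, the worst-case limit of the false discovery proportion is exactly $\alpha$.
- With a fixed true model, the number of false positives diverges if $\theta\le0$. If $\theta>0$, it has a limit law, and the true model is selected with positive limiting probability, although $p\to\infty$.
- The infimum of $\alpha$ over the shape of the penalty can be found explicitly.

In particular, the term $\hat K$, which the consistent criterion drops, is what keeps the false positives of the SCAD bounded.

The proofs reduce the estimator to coordinatewise thresholding. The decomposition used for this appears in Su and Candès (2016) and Kos and Bogdan (2020). Our Poisson approximation is of the type introduced by Berman (1964).

Section 2 gives the setting, and Section 3 expands the criterion along the path. Section 4 describes the selected model, and Section 5 optimizes the penalty. Section 6 concludes. Two proofs are placed in the Appendix.

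## 2. Setting and assumptions for asymptotics

Consider the model $y=X\beta^*+\varepsilon$ with $\varepsilon\sim{\rm N}(0,I_n)$. The $n\times p$ matrix $X$ is non-random, and $J=X^{\rm T}X/n$ has unit diagonal. We allow $p$, $X$ and $\beta^*$ to depend on $n$, and take limits as $n\to\infty$. Put
$$
{\cal J}^{(1)}=\{j;\ \beta_j^*=0\},\qquad {\cal J}^{(2)}=\{j;\ \beta^*_j\ne0\},\qquad s=|{\cal J}^{(2)}|.
$$
We assume that there is a sequence of integers $k$ with the following properties.

- **(C1)** $k/(s+1)\to\infty$ and $k/p\to0$.
- **(C2)** $\|J_{BB}-I\|\le\delta$ in operator norm whenever $|B|\le4k$, where $0<\delta=o(1/\log p)$.

For a standard Gaussian design with normalized columns, one can take $\delta$ of order $(k\log p/n)^{1/2}$ with high probability (Baraniuk et al. 2008). In that case it suffices that $s+1=o(p)$ and $(s+1)(\log p)^3=o(n)$.

The estimator is
$$
\hat\beta_\lambda=\mathop{\rm argmin}_{\|\beta\|_0\le k}\Big\{\frac12\|y-X\beta\|^2+\lambda^2\sum_{j=1}^p\rho\big(n^{1/2}|\beta_j|/\lambda\big)\Big\}. \tag{2}
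$$
Thus our $\lambda$ is $n^{1/2}\lambda_n$ in the notation of Umezu and Ninomiya (2016). Lemma 2 will show that $\hat\beta_\lambda$ is, with high probability, a stationary point of the unconstrained problem. It is then a global minimizer if that problem is convex.

The penalty $\rho$ need not be concave. We assume the following.

- **(P1)** $\rho$ is continuously differentiable on $[0,\infty)$, with $\rho(0)=0$ and $\rho'(0)=1$. The derivative $\rho'$ is non-negative and bounded, and $\rho'(t)/t$ is non-increasing.
- **(P2)** $\rho'(t)+Lt$ is non-decreasing for some $L\in[0,1)$.

The thresholding rule $f$ is the odd function that vanishes on $[0,1]$ and inverts $t\mapsto t+\rho'(t)$ on $[1,\infty)$. It is Lipschitz with constant $1/(1-L)$. Put $r(x)=x-f(x)$. For $x>1$ we have $r(x)=\rho'(f(x))$, so $r$ is bounded and $r(x)/x$ is non-increasing. Define $w=0$ on $[0,1]$ and
$$
w(x)=-\frac{x^3}{2}\frac{\rm d}{{\rm d}x}\frac{r(x)^2}{x^2}=r(x)\{r(x)-xr'(x)\}\ge0\qquad(x>1).
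$$

- **(P3)** On $(1,\infty)$, $w$ has a bounded right-continuous version with finitely many discontinuities. The limits $w_0=w(1+)>0$ and $w_\infty=w(\infty)$ exist.

Write $W=\sup w$. If $\rho''(0)$ exists, then $w_0=1/\{1+\rho''(0)\}$.

For the Lasso, $w=1$ on $(1,\infty)$. For the SCAD, $\rho'(t)=\min\{1,(a-t)_+/(a-1)\}$ with $a>2$. Then $w=1$ on $(1,2)$ and $w(x)=a(a-x)_+/(a-2)^2$ for $x\ge2$. For the MCP, $\rho'(t)=(1-t/a)_+$ with $a>1$, and $w(x)=a(a-x)_+/(a-1)^2$ for $x>1$.

Differentiating $r_\lambda(z)=\lambda r(z/\lambda)$ with respect to $\lambda$ gives
$$
r_\lambda(z)^2=2\int_0^\lambda v\,w(|z|/v)\,{\rm d}v\le W\lambda^2. \tag{3}
$$
Taking $z=\lambda=1$, we obtain an identity that every penalty satisfies:
$$
\int_1^\infty 2w(x)x^{-3}\,{\rm d}x=1. \tag{4}
$$

We next define the criterion. For $|A|\le k$, let $\Sigma=J_{A^cA^c}-J_{A^cA}J_{AA}^{-1}J_{AA^c}$ and $\zeta\sim{\rm N}(0,\Sigma)$, and put
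$$
K(\lambda,A)={\rm E}[\hat u^{\rm T}\zeta],\qquad \hat u\in\mathop{\rm argmin}_u\{u^{\rm T}\Sigma u/2-u^{\rm T}\zeta+\lambda\|u\|_1\}.
$$
Let $\hat{\cal J}_\lambda$ be the support of $\hat\beta_\lambda$. Then $\hat K_\lambda=K(\lambda,\hat{\cal J}_\lambda)$ is the plug-in term of Umezu and Ninomiya (2016), without Monte Carlo error. For a fixed $c\ge0$, we study
$$
{\rm AIC}_\lambda=\|y-X\hat\beta_\lambda\|^2+2|\hat{\cal J}_\lambda|+2c\hat K_\lambda.
$$
Their consistent criterion has $c=0$. Their criterion for $\gamma_0=1$ is printed with $c=1/2$, while their bias formula (Theorem 4 there) calls for $c=1$. We use $K$ only to define the criterion, and do not assume that it is the true bias of (2).

Let $\Phi$ be the standard normal distribution function. Put $q(\lambda)=2\Phi(-\lambda)$ and $\tau(\lambda)=pq(\lambda)$, and let $\Lambda$ be the inverse function of $\tau$. We search over the sparse part of the path, $\lambda\ge\underline\lambda:=\Lambda(k/4)$. Let $\hat\lambda$ be any measurable choice in this range whose AIC is within $o(1)$ of the infimum.

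The numbers of false and true positives are
$$
V_\lambda=|\hat{\cal J}_\lambda\cap{\cal J}^{(1)}|,\qquad T_\lambda=|\hat{\cal J}_\lambda\cap{\cal J}^{(2)}|.
$$
We write $V$, $T$ and $\hat\tau$ for $V_{\hat\lambda}$, $T_{\hat\lambda}$ and $\tau(\hat\lambda)$. The false discovery proportion is ${\rm FDP}=V/\max(V+T,1)$. Conditions (C1), (C2) and (P1)–(P3) are assumed throughout.

## 3. Asymptotic behavior

### 3.1 Preparation

Put $h=n^{1/2}\beta^*$, $\xi=n^{-1/2}X^{\rm T}\varepsilon\sim{\rm N}(0,J)$ and $z=h+\xi$. Define
$$
\bar\lambda=2(\log p)^{1/2},\qquad \omega=\delta\bar\lambda^2\to0,\qquad \Delta=\omega^{1/2}/\bar\lambda,
$$
and $U_l(\lambda)=|\{j\in{\cal J}^{(l)};\ |z_j|>\lambda\}|$ for $l=1,2$. The letter $C$ denotes constants depending only on $\rho$ and $c$.

Note that $\underline\lambda\to\infty$, $\tau(\bar\lambda)\to0$ and ${\rm P}(\|\xi\|_\infty>\bar\lambda)\to0$. The standard bounds on the Mills ratio give
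$$
v\le-\frac{\rm d}{{\rm d}v}\log\tau(v)\le v+\frac1v. \tag{5}
$$
Hence $\tau(\lambda\pm\Delta)/\tau(\lambda)\to1$ uniformly on $[\underline\lambda,2\bar\lambda]$.

We use two consequences of (C2). First, let $\Omega$ be a correlation matrix of fixed size $d$ with $\|\Omega-I\|=O(\delta)$. Expanding the normal density $\phi_\Omega$ gives
$$
\phi_\Omega(x)/\phi_I(x)=1+O(\|\Omega-I\|\bar\lambda^2)\qquad\text{on }[-2\bar\lambda,2\bar\lambda]^d. \tag{6}
$$
Second, averaging the Frobenius norm bound $\|J_{BB}-I\|_{\rm F}^2\le k\delta^2$ over all $B$ of size $k$ gives
$$
\sum_{i\ne j}J_{ij}^2\le p^2\delta^2/(k-1). \tag{7}
$$

Consider the count $U_1(\lambda)$ with the values $|z_j|>\bar\lambda$ omitted. For $\lambda\le\bar\lambda$, its mean is $(1-s/p)\{\tau(\lambda)-\tau(\bar\lambda)\}$. By (6), (7) and the Cauchy–Schwarz inequality, its variance is at most $\tau(\lambda)+C\omega k^{-1/2}\tau(\lambda)^2$. Apply Chebyshev's inequality on a fine geometric grid of values of $\tau$ covering $[M,k]$. The total probability of a fixed relative error is $O(M^{-1}+\omega k^{-1/2}\log k)$, and monotonicity fills the gaps of the grid.

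Next, each $\tau(|z_j|)$ with $j\in{\cal J}^{(1)}$ is uniform on $(0,p)$. By (6), the joint factorial moments of the numbers of these points in disjoint compact subintervals of $(0,\infty)$ converge to their Poisson values. Also, $(0,\epsilon]$ contains a point with probability at most $\epsilon$. This proves the following lemma.

**Lemma 1.** For every $\epsilon>0$,
$$
\lim_{M\to\infty}\limsup_{n\to\infty}{\rm P}\Big(\sup_{M\le\tau(\lambda)\le k}|U_1(\lambda)/\tau(\lambda)-1|>\epsilon\Big)=0.
$$
The points $\tau(|z_j|)$, $j\in{\cal J}^{(1)}$, converge in distribution to a unit-rate Poisson process on $[0,\infty)$.

### 3.2 The estimator and the plug-in term

By Lemma 1, the event ${\cal E}=\{\|\xi\|_\infty\le\bar\lambda,\ U_1(\underline\lambda-\Delta)\le k/2\}$ has probability tending to $1$. Define
$$
R(\lambda)=\sum_{j\in{\cal J}^{(2)}}r_\lambda(z_j)^2,\qquad S(\lambda)=\int_\lambda^\infty v\sum_{j\in{\cal J}^{(1)}}w(|z_j|/v)\,{\rm d}v,
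$$
and $C_n=\|\varepsilon\|^2-\sum_{j\in{\cal J}^{(2)}}\xi_j^2$. By (3), $R$ is non-decreasing and $R(\lambda)\le Ws\lambda^2$.

**Lemma 2.** Put $\nu_\lambda=C\omega\{s+U_1(\lambda-\Delta)\}$ with a suitable $C$. On ${\cal E}$, for large $n$ and all $\lambda\ge\underline\lambda$, the minimizer in (2) is unique and is stationary for the unconstrained problem. It satisfies:

(a) $U_1(\lambda+\Delta)-\nu_\lambda\le V_\lambda\le U_1(\lambda-\Delta)+\nu_\lambda$. If $\lambda\le2\bar\lambda$, the same holds with $T_\lambda$ and $U_2$ in place of $V_\lambda$ and $U_1$.

(b) $n\|\hat\beta_\lambda-\beta^*\|^2\le4R(\lambda)+4\bar\lambda^2\{s+U_1(\lambda)\}$.

(c) $\big|\|y-X\hat\beta_\lambda\|^2-C_n-R(\lambda)+2S(\lambda)\big|\le C\delta R(\lambda)+\nu_\lambda$.

The active set depends on the data, so we need to evaluate $K(\lambda,A)$ uniformly in $A$.

**Lemma 3.** Uniformly in $|A|\le k$ and $\lambda\ge\underline\lambda$, we have $0\le K(\lambda,A)\le\tau(\lambda)$ and $K(\lambda,A)=\{1+o(1)\}\tau(\lambda)+o(1)$.

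These lemmas are proved in Appendices A and B.

### 3.3 Expansion of the criterion

Call a process $Z_\lambda$ *negligible* if, for every $\epsilon>0$, there is an $M$ such that
$$
\limsup_{n\to\infty}{\rm P}\big(|Z_\lambda|>\epsilon\{\tau(\lambda)+s\}+M\ \text{for some}\ \lambda\ge\underline\lambda\big)\le\epsilon.
$$
By Lemma 1 and the monotonicity of $U_1$, the processes $U_1(\lambda\pm\Delta)-\tau(\lambda)$ are negligible. Lemmas 2 and 3 then show that $\nu_\lambda$, $V_\lambda-\tau(\lambda)$ and $\hat K_\lambda-\tau(\lambda)$ are negligible.

To treat $S$, fix $\epsilon\in(0,1)$ and choose $\eta>0$ such that $|w-w_0|\le\epsilon$ on $(1,1+\eta]$. Then
$$
\Big|\sum_{j\in{\cal J}^{(1)}}w(|z_j|/v)-w_0U_1(v)\Big|\le\epsilon U_1(v)+WU_1((1+\eta)v).
$$
For large $n$, (5) gives $\tau((1+\eta)v)\le\epsilon\tau(v)$ for all $v\ge\underline\lambda$. Apply Lemma 1 at the levels $\tau(v)$ and $\epsilon\tau(v)$. For large $M$, with probability at least $1-\epsilon$, the sum is within $C\epsilon\tau(v)$ of $w_0\tau(v)$ for all $v\in[\underline\lambda,\Lambda(M)]$. The range $v>\Lambda(M)$ contributes to $S$ a non-negative variable with mean at most $WM$. Since $\int_\lambda^\infty v\tau(v)\,{\rm d}v=\{1+o(1)\}\tau(\lambda)$ by (5), the process $S(\lambda)-w_0\tau(\lambda)$ is negligible.

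Put $H(\lambda)=({\rm AIC}_\lambda-C_n)/2$ and recall $\theta$ from (1). Collecting the terms gives the following expansion.

**Lemma 4.** The process $V_\lambda-\tau(\lambda)$ is negligible, and
$$
H(\lambda)=\{1+O(\delta)\}R(\lambda)/2+T_\lambda+\theta\tau(\lambda)+Z_\lambda
$$
for a negligible $Z_\lambda$, uniformly in $\lambda\ge\underline\lambda$. For $\lambda\le2\bar\lambda$, the term $O(\delta)R(\lambda)=O(\omega s)$ can be absorbed into $Z_\lambda$.

Thus an irrelevant variable costs $1+c$ in $H$ and improves the fit by $w_0$ on average.

## 4. Models selected by the information criterion

### 4.1 A bound for arbitrary signals

Suppose that $\theta>0$, and fix small $\eta,\epsilon'>0$. We work on the part of ${\cal E}$ where the negligible processes above are bounded by $\epsilon'\{\tau(\lambda)+s\}+M$. Its probability is close to $1$ for large $M$.

If $\hat\tau>1$, put $\lambda'=\Lambda(e^{-\eta}\hat\tau)$. For large $n$, (5) gives
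$$
\hat\lambda+2\Delta<\lambda'\le\bar\lambda,\qquad \int_{\hat\lambda}^{\lambda'}v\,{\rm d}v\le\eta.
$$
By Lemma 2(a), $U_2(v)\le T+\nu_{\hat\lambda}$ for $v\ge\hat\lambda+\Delta$. In particular, $T_{\lambda'}\le T+\nu_{\hat\lambda}+\nu_{\lambda'}$. By (3),
$$
\frac{R(\lambda')-R(\hat\lambda)}2\le W\int_{\hat\lambda}^{\lambda'}vU_2(v)\,{\rm d}v\le Ws\bar\lambda\Delta+W\eta(T+\nu_{\hat\lambda}).
$$
Since $\bar\lambda\Delta\to0$, Lemma 4 and the choice of $\hat\lambda$ give
$$
-o(1)\le H(\lambda')-H(\hat\lambda)\le W\eta T-\theta(1-e^{-\eta})\hat\tau+C\{\epsilon'(\hat\tau+s)+M\}.
$$
Choose first $\eta$ and then $\epsilon'/\eta$ small, and use $T\le s$. This bounds $\hat\tau$ by $WT/\theta$, plus an arbitrarily small multiple of $s$, plus a constant. That bound is trivial when $\hat\tau\le1$. Lemma 4 transfers it to $V$, and we obtain the following theorem.

**Theorem 1 (Upper bound).** Let $\theta>0$. For every $\epsilon>0$, there is an $M$ such that
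$$
\limsup_{n\to\infty}{\rm P}\big(\max(V,\hat\tau)>WT/\theta+\epsilon s+M\big)\le\epsilon.
$$
In particular, $V=O_{\rm p}(1)$ if $s$ is bounded. If $s\to\infty$ and $s/T=O_{\rm p}(1)$, then ${\rm FDP}\le\alpha+o_{\rm p}(1)$.

### 4.2 Limit of the false discovery proportion

We now assume that the signal sizes have a limiting distribution.

- **(C3)** $s\to\infty$. With $\lambda_*=\{2\log(p/s)\}^{1/2}$, the empirical distribution of $|h_j|/\lambda_*$, $j\in{\cal J}^{(2)}$, converges weakly on $[0,\infty]$ to a distribution $G$. It has no atom at $1$ or at a discontinuity of $w$.

Put $\bar w=\int w\,{\rm d}G$ and $\pi=G((1,\infty])$.

Since $\sum_{j\in{\cal J}^{(2)}}\xi_j^2=O_{\rm p}(s)$ and $\lambda_*\to\infty$, the empirical distribution of $|z_j|/v$, $j\in{\cal J}^{(2)}$, tends to $G$ in probability whenever $v/\lambda_*\to1$. Moreover, $\Lambda(ms)/\lambda_*\to1$ locally uniformly in $m\in(0,\infty)$. Hence (3), (5) and Lemmas 2(a) and 4 give, in probability and locally uniformly in $m$,
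$$
\frac{T_{\Lambda(ms)}}s\to\pi,\qquad \frac{H(\Lambda(ms))-H(\Lambda(s))}s\to\psi(m)-\psi(1), \tag{8}
$$
where $\psi(m)=\theta m-\bar w\log m$.

To control larger tuning parameters, use Lemma 4, the monotonicity of $R$, and $0\le T_\lambda\le s$. For every fixed $m$, they give
$$
\inf_{\lambda\ge\Lambda(ms)}H(\lambda)\ge H(\Lambda(ms))-(1+2|\theta|m)s-o_{\rm p}(s). \tag{9}
$$
There are three cases.

- Let $\theta>0$ and $\bar w>0$. Theorem 1 bounds $\hat\tau/s$ from above. Since $\psi(0+)=\infty$, (8) and (9) bound it away from $0$. Thus $\hat\tau/s$ converges to the unique minimizer $\bar w/\theta$ of $\psi$.
- Let $\theta>0$ and $\bar w=0$. Then $\psi$ is strictly increasing, so Theorem 1 and (8) give $\hat\tau/s\to0$.
- Let $\theta<0$, or $\theta=0<\bar w$. Then $\psi(\infty)=-\infty$, so (8) and (9) give $\hat\tau/s\to\infty$.

Lemma 4 again transfers these limits to $V$.

**Theorem 2 (Exact limit).** Assume (C3). If $\theta>0$, then $V/s\to\bar w/\theta$ in probability. If also $\bar w>0$, then
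$$
T/s\stackrel{\rm p}{\to}\pi,\qquad {\rm FDP}\stackrel{\rm p}{\to}\frac{\bar w}{\bar w+\theta\pi}.
$$
If $\theta<0$, or $\theta=0<\bar w$, then $V/s\to\infty$ and ${\rm FDP}\to1$ in probability.

Take $G$ to be a point mass at a continuity point of $w$ where $w$ is close to $W$. Theorems 1 and 2 then show that $\alpha$ is exactly the worst-case limit of the FDP when a non-vanishing fraction of the signals is found. The table gives its values.

| Penalty | $\alpha$ | $c=0$ | $c=1/2$ | $c=1$ |
|---|---|---|---|---|
| Lasso | $1/(1+c)$ | 1 | 0.667 | 0.5 |
| SCAD (values for $a=3.7$) | $a/\{a+c(a-2)\}$ | 1 | 0.813 | 0.685 |
| MCP (values for $a=3$) | $\min[1,\ a/\{(a-1)(1+c)\}]$ | 1 | 1 | 0.75 |

For the SCAD and the MCP, signals beyond $a\lambda_*$ do not contribute to $\bar w$. The least favorable signals lie just above $2\lambda_*$ for the SCAD and just above $\lambda_*$ for the MCP.

### 4.3 A fixed true model

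We turn to the setting closest to Umezu and Ninomiya (2016).

- **(C4)** $s\ge0$ is fixed and $\min_{j\in{\cal J}^{(2)}}|h_j|/\bar\lambda\to\infty$.

This holds for fixed non-zero coefficients when $\log p=o(n)$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process with counting function $\Pi$. For $m>0$ and $i=0,1,\ldots$, define
$$
Y(m)=sw_\infty\log m+\sum_{\Gamma_l\le m}\{w_0\log(m/\Gamma_l)-1\}-cm,\qquad Y_i=\sup_{\Pi(m)=i}Y(m).
$$

Fix $0<m_0<1<m_1$. We work on the event that $\tau(|z_j|)>2m_0$ for all $j\in{\cal J}^{(1)}$, which has probability at least $1-2m_0$. For $\lambda\ge\Lambda(m_1)$, we have $\nu_\lambda=o_{\rm p}(1)$ uniformly. Since counts are integers, Lemma 2(a) gives, with probability tending to $1$,
$$
U_1(\lambda+\Delta)\le V_\lambda\le U_1(\lambda-\Delta). \tag{10}
$$
It also gives $T_{\Lambda(m)}=s$ for $m\in[m_0,m_1]$.

Put $H_0=R(\Lambda(1))/2+s$. By (3), (5) and Lemmas 2(c) and 3, uniformly in $m\in[m_0,m_1]$,
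$$
H_0-H(\Lambda(m))=sw_\infty\log m+w_0\sum_{j\in{\cal J}^{(1)}}\Big(\log\frac m{\tau(|z_j|)}\Big)_+-V_{\Lambda(m)}-cm+o_{\rm p}(1).
$$
By (10), $V_{\Lambda(m)}$ equals the number of points $\tau(|z_j|)$ below $m$, except when $m$ is within $o(1)$ of a point. There it takes one of the two adjacent values. The other terms are continuous in $m$ and in the points. By Lemma 1, the suprema of $H_0-H(\Lambda(m))$ over the sets $\{m\in[m_0,m_1];\ V_{\Lambda(m)}=i\}$ therefore converge jointly in distribution to the corresponding suprema of $Y$.

For $\lambda>\Lambda(m_0)$, we have $V_\lambda=0$, $S(\lambda)=0$ and
$$
H(\lambda)\ge(1/2-C\delta)R(\lambda)+T_\lambda-o(1).
$$
If $T_\lambda=s$, this is at least $H(\Lambda(m_0))-cm_0-o_{\rm p}(1)$. If $T_\lambda<s$, Lemma 2(b) gives $R(\lambda)\ge\min_{j\in{\cal J}^{(2)}}h_j^2/4-s\bar\lambda^2$. Since $H_0=O(\bar\lambda^2)$, such a $\lambda$ is selected with probability tending to $0$. Letting $m_0\to0$, we see that the comparison of models on $\lambda\ge\Lambda(m_1)$ is governed by $Y$ on $(0,m_1]$.

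Suppose that $\theta>0$. Then $\hat\tau=O_{\rm p}(1)$ by Theorem 1, so we may let $m_1\to\infty$. The law of large numbers gives $Y(m)/m\to-\theta$, so $\max_iY_i$ is attained. For $i<l$ and with the other points fixed, $Y_i$ is non-decreasing and $Y_l$ is strictly decreasing in $\Gamma_{i+1}$. Hence the maximizer is almost surely unique.

The maximizer is $0$ with positive probability. To see this, condition on $\Gamma_1>m_1$, so that $\tilde\Pi(x)=\Pi(m_1+x)$ is a unit-rate Poisson process. Then $Y(m_1)\le Y_0$ and
$$
Y(m_1+x)-Y(m_1)\le\frac{sw_\infty x}{m_1}+w_0\int_0^x\frac{\tilde\Pi(v)}{m_1+v}\,{\rm d}v-\tilde\Pi(x)-cx.
$$
For a fixed path of $\tilde\Pi$, the right-hand side is non-increasing in $m_1$. Divided by $x$, it tends to $sw_\infty/m_1-\theta$ as $x\to\infty$. As $m_1\to\infty$, it tends locally uniformly to $-\tilde\Pi(x)-cx$. Its supremum over $\{x;\ \tilde\Pi(x)\ge1\}$ is therefore negative for all large $m_1$, almost surely. Hence it is negative with positive probability for some non-random $m_1$.

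Suppose instead that $\theta\le0$. The sum in $Y(m)$ is compound Poisson, with mean $(w_0-1)m$ and variance proportional to $m$. By the central limit theorem, the event $\{\limsup_{m\to\infty}Y(m)/m^{1/2}\ge1\}$ has positive probability. The points in a bounded interval change $Y$ only by $O(\log m)$, so the zero-one law makes this probability $1$. Thus $\sup Y=\infty$, and ${\rm P}(\hat\tau\le m_1)\to0$ for every $m_1$. Lemma 4 gives $V\to\infty$. We have proved the following theorem.

**Theorem 3 (Limit law and phase transition).** Assume (C4). If $\theta>0$, then
$$
{\rm P}(T=s)\to1,\qquad V\stackrel{\rm d}{\to}\mathop{\rm argmax}_{i\ge0}Y_i,
$$
and ${\rm P}(\hat{\cal J}_{\hat\lambda}={\cal J}^{(2)})$ has a positive limit. If $\theta\le0$, then $V\to\infty$ in probability.

For the SCAD, every $c>0$ keeps the false positives bounded, and the limit law depends on neither $a$ nor $s$. For the MCP, they stay bounded exactly when $c(a-1)>1$. The common choice $a=3$ is therefore critical for $c=1/2$, and there the false positives diverge.

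## 5. Choice of the penalty

Condition (P4) of Umezu and Ninomiya (2016) requires that large coefficients are not shrunk. In our notation, $\rho'(t)=0$ for $t\ge a$. Let ${\cal P}_a$ be the class of penalties that satisfy this and (P1)–(P3). For $a=\infty$, we impose only (P1)–(P3). Put $W_a=1/(1-a^{-2})$.

For $\rho\in{\cal P}_a$, the function $w$ vanishes beyond $a$, so (4) gives $W\ge W_a$. We always have $\theta<1+c$. If $\rho$ is concave, then $r$ is non-increasing on $[1,\infty)$, so $w\ge r^2$ there. In that case $w_0\ge1$ and $\theta\le c$.

These bounds can be approached simultaneously. Take $w_0\in(0,1]$ and $1<1+\eta<a'<a$, and set
$$
r(x)^2=\begin{cases}w_0+(1-w_0)x^2,&1\le x\le1+\eta,\\ W'(1-x^2/a'^2),&1+\eta\le x\le a',\end{cases}
$$
with $W'$ determined by continuity. Then $w$ equals $w_0$ on the first piece and $W'$ on the second, and $W'\to W_{a'}$ as $\eta\to0$.

To make $r$ Lipschitz, choose $x_1$ close to $a'$. Replace $r$ beyond $x_1$ by the positive part of its tangent line at $x_1$. This line vanishes at $a'^2/x_1<a$. Along it, $r-xr'$ is constant and $r$ decreases, so $w\le W'$.

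Now $r'$ is bounded and $r'\le(1-w_0)^{1/2}<1$. Hence $f(x)=x-r(x)$ is increasing and bi-Lipschitz on $[1,\infty)$. Also, $r(x)/x$ is non-increasing. It follows that $\rho'=r\circ f^{-1}$ defines a member of ${\cal P}_a$, which is concave if $w_0=1$. Letting $\eta\to0$ and $a'\to a$, with either $w_0\to0$ or $w_0=1$, proves the last theorem.

**Theorem 4 (Optimal shape).** For $a\in(1,\infty]$ and $c\ge0$,
$$
\inf_{\rho\in{\cal P}_a}\alpha=\frac{W_a}{W_a+1+c},\qquad \inf_{\rho\in{\cal P}_a,\ \rho\ \text{concave}}\alpha=\frac{W_a}{W_a+c}.
$$

For $c=1$, the second infimum is $a^2/(2a^2-1)$. At $a=3.7$ it is $0.519$, against $0.685$ for the SCAD. Most of the gap between the SCAD and the Lasso is thus due to the shape of the SCAD, and little of it is forced by unbiasedness.

For the consistent criterion $c=0$, every concave penalty has $\alpha=1$. A penalty with $\rho''(0)>0$ has $\alpha<1$, and the infimum over all shapes is $1/2$.

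## 6. Conclusion and future works

We have determined which models the two AICs of Umezu and Ninomiya (2016) select when most variables are irrelevant. The term $\hat K$ acts as a correction for multiplicity. It keeps the false positives under control exactly when its weight $c$ exceeds $w_0-1$. The worst-case false discovery proportion is then $W/(W+1+c-w_0)$, and the identity (4) limits how small any penalty can make it.

Our results concern Gaussian errors with known variance and the sparse part of the path. They do not cover other generalized linear models, strongly correlated designs, or the Bridge, whose thresholding rule is discontinuous. Also, Theorem 1 bounds the number of false positives but not their proportion when only a few signals are found. It remains open whether $\alpha$ bounds the limiting expected proportion in that case.

## Appendix A. Proof of Lemma 2

We work on ${\cal E}$. Put $b=n^{1/2}\beta$, and apply $f_\lambda(z)=\lambda f(z/\lambda)$ coordinatewise. The stationarity condition for the unconstrained version of (2) is
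$$
b={\cal F}(b):=f_\lambda(z+e(b)),\qquad e(b)=(J-I)(h-b).
$$
Let $b^0=f_\lambda(z)$ and $D^2=R(\lambda)+\bar\lambda^2\{s+U_1(\lambda)\}$. Since $b_j^0-h_j=\xi_j-r_\lambda(z_j)$ and $|f_\lambda(z_j)|\le|z_j|$, we have $\|b^0-h\|^2\le2D^2$.

Consider the non-empty closed set ${\cal B}=\{b;\ \|b\|_0\le k,\ \|b-h\|\le2D\}$. For $b\in{\cal B}$, (C2) gives
$$
\|e(b)_B\|\le2\delta D\qquad(|B|\le2k). \tag{11}
$$
If $\lambda\le2\bar\lambda$, then $D^2\le C\bar\lambda^2\{s+U_1(\lambda)\}$, so $4\delta^2D^2/\Delta^2\le\nu_\lambda<k$. By (11), at most $\nu_\lambda$ coordinates have $|e_j(b)|>\Delta$.

If $\lambda>2\bar\lambda$, then $U_1(\lambda-\Delta)=0$ and $D^2\le Cs\lambda^2$. In the same way, at most $C\delta^2s\le\nu_\lambda$ coordinates have $|e_j(b)|>\lambda/2$. Every other $j\in{\cal J}^{(1)}$ has $|z_j+e_j(b)|\le\lambda$.

In both cases the support of ${\cal F}(b)$ satisfies the bounds in (a). In particular, $\|{\cal F}(b)\|_0\le s+k/2+\nu_\lambda\le k$. Applying (11) to the union of the supports of ${\cal F}(b)$ and $b^0$ gives
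$$
\|{\cal F}(b)-b^0\|\le2\delta D/(1-L). \tag{12}
$$
Hence ${\cal F}$ maps ${\cal B}$ into itself for large $n$. The same restriction to supports gives $\|{\cal F}(b)-{\cal F}(b')\|\le\delta\|b-b'\|/(1-L)$ on ${\cal B}$. So ${\cal F}$ has a fixed point $\hat b\in{\cal B}$.

Since $1-\delta>L$, the objective is strictly convex on any set of $2k$ coordinates. The stationary point $\hat b$ is therefore the unique minimizer among vectors with at most $k$ non-zero entries. This proves the first assertion, (a) and (b).

For (c), expand the square to get
$$
\|y-X\hat\beta_\lambda\|^2=\|\varepsilon\|^2-\|\xi\|^2+\|\hat b-z\|^2+(\hat b-h)^{\rm T}(J-I)(\hat b-h).
$$
The last term is at most $4\delta D^2$ in absolute value. Let $B$ be the union of the supports of $\hat b$ and $b^0$. By (a),
$$
\|(b^0-z)_B\|^2\le R(\lambda)+C\bar\lambda^2\{s+U_1(\lambda-\Delta)\}.
$$
By (12) and the Cauchy–Schwarz inequality, replacing $\|\hat b-z\|^2$ by $\|b^0-z\|^2$ causes an error of at most $C\delta R(\lambda)+\nu_\lambda$, after enlarging the constant in $\nu_\lambda$. Finally, (3) gives
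$$
\|b^0-z\|^2=R(\lambda)+\sum_{j\in{\cal J}^{(1)}}\xi_j^2-2S(\lambda).
$$
This proves (c). ∎

## Appendix B. Proof of Lemma 3

Let $\tilde X$ have the columns $\tilde x_j$, $j\notin A$, obtained by projecting the columns of $n^{-1/2}X$ onto the orthogonal complement of those in $A$. Then $\Sigma=\tilde X^{\rm T}\tilde X$ and $\|\tilde x_j\|\le1$. We may take $\zeta=\tilde X^{\rm T}Z$ with $Z\sim{\rm N}(0,I_n)$, so that $\hat u$ is a Lasso solution for the response $Z$.

*Upper bound.* Theorem 1 of Tibshirani and Taylor (2012) states that, for any design,
$$
{\rm E}[Z^{\rm T}\tilde X\hat u]={\rm E}[{\rm rank}(\tilde X_E)],\qquad E=\{j;\ |\tilde x_j^{\rm T}(Z-\tilde X\hat u)|=\lambda\}.
$$
The residual $Z-\tilde X\hat u$ is the projection of $Z$ onto $\{v;\ \|\tilde X^{\rm T}v\|_\infty\le\lambda\}$. Let $P_j$ be the projection onto the same set with the $j$-th constraint removed. If $|\tilde x_j^{\rm T}P_j(Z)|<\lambda$, the two projections agree and $j\notin E$.

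The function $\tilde x_j^{\rm T}P_j$ is odd, so it has median $0$, and it is $1$-Lipschitz. By the Gaussian isoperimetric inequality (Borell 1975), such a function is at least $\lambda$ in absolute value with probability at most $q(\lambda)$. Thus $0\le K(\lambda,A)\le\tau(\lambda)$ for every $\lambda>0$.

*Lower bound.* Since $\tau((3\log p)^{1/2})\to0$, it suffices to treat $\underline\lambda\le\lambda\le(3\log p)^{1/2}$. Define
$$
F(\lambda)={\rm E}\Big[\max_u\{u^{\rm T}\zeta-u^{\rm T}\Sigma u/2-\lambda\|u\|_1\}\Big],\qquad \mu(\lambda)={\rm E}[\|\hat u\|_1].
$$
The maximum is convex in $\lambda$, has derivative $-\|\hat u\|_1$, and vanishes for large $\lambda$. Hence $\mu$ is non-increasing and $F(\lambda)=\int_\lambda^\infty\mu(v)\,{\rm d}v$. The optimality condition $\hat u^{\rm T}\zeta=\hat u^{\rm T}\Sigma\hat u+\lambda\|\hat u\|_1$ gives $\lambda\mu(\lambda)\le K(\lambda,A)\le\tau(\lambda)$. By (5), for every $\lambda>0$,
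$$
F(\lambda)\le\tau(\lambda)/\lambda^2. \tag{13}
$$

For $B\subset A^c$ with $|B|\le k$, the matrix $\Sigma_{BB}^{-1}$ is a principal submatrix of $J_{A\cup B,A\cup B}^{-1}$. So $\|\Sigma_{BB}-I\|\le\delta$, and (7) also holds for $\Sigma$.

Now use the test vector $u_j={\rm sgn}(\zeta_j)(|\zeta_j|-\lambda)1\{\lambda<|\zeta_j|\le\bar\lambda\}$, for which $u^{\rm T}\zeta-\lambda\|u\|_1=\|u\|^2$. We have $\Sigma_{jj}\in[1-\delta,1]$, $\delta\lambda^2\to0$ and $\bar\lambda-\lambda\to\infty$. Hence (5) gives
$$
{\rm E}[u_j^2]=\{2+o(1)\}q(\lambda)/\lambda^2,\qquad {\rm E}[|u_j|]\le Cq(\lambda)/\lambda.
$$
Since ${\rm E}[u_j]=0$, (6) gives $|{\rm E}[u_iu_j]|\le C|\Sigma_{ij}|\bar\lambda^2q(\lambda)^2/\lambda^2$ for $i\ne j$. Using (7), $\tau(\lambda)\le k$ and $|A|=o(p)$, we obtain
$$
F(\lambda)\ge\frac12\sum_j{\rm E}[u_j^2]-\frac{C\delta^2\bar\lambda^2\tau(\lambda)^2}{k\lambda^2}\ge\{1-o(1)\}\frac{\tau(\lambda)}{\lambda^2}.
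$$
Fix $\eta>0$ and apply (13) at $\lambda+\eta/\lambda$, where $\tau(\lambda+\eta/\lambda)\le e^{-\eta}\tau(\lambda)$. Then
$$
K(\lambda,A)\ge\lambda\mu(\lambda)\ge\frac{\lambda^2}{\eta}\{F(\lambda)-F(\lambda+\eta/\lambda)\}\ge\frac{1-e^{-\eta}-o(1)}{\eta}\,\tau(\lambda).
$$
All the bounds are uniform in $A$ and $\lambda$. Letting $\eta\to0$ completes the proof. ∎
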